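# The minimax almost sure error in predicting a Lipschitz conditional quantile from left-truncated mixing data, for every covariate law on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditional quantile is to be predicted at each new covariate from a left-truncated, strongly mixing sample. We assume that the quantile function is $L$-Lipschitz and uniformly identified, that the selection probability is bounded below, and that the mixing coefficients obey a regular summable rate such as $k^{-\nu}$, $\nu>1$. For every covariate law on $\mathbb R^d$, the smallest almost sure limiting error that a predictor can guarantee is exactly $LD$, where $D$ is the critical radius of an explicit integral test. For the density proportional to $\exp(-\cosh\lambda x)$ and the rate $k^{-\nu}$, this error is $(L/\lambda)\log(1+1/\nu)$. In particular, the prediction corollary of Ould-Saïd, Yahia and Necir fails without a restriction on the covariate, whatever predictor is used. When only a finite upper bound on $D$ is known, the error $2LD$ can be guaranteed, and the factor 2 cannot be lowered.

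**Keywords and phrases:** Adaptation · Conditional quantile · Integral test · Minimax lower bound · Prediction · Strong mixing · Truncated data.

**Mathematics Subject Classification:** 62G05 · 62G20 · 62M20.

## 1. Introduction

Consider a response $\mathcal Y$, a covariate $\mathcal X$ with law $V$ on $\mathbb R^d$, and a truncation variable $\mathcal T$ with distribution function (df) $G$, independent of $(\mathcal X,\mathcal Y)$. The triple is recorded only when $\mathcal Y\ge\mathcal T$, an event of probability $\mu>0$. The records $(X_i,Y_i,T_i)$, $i\ge1$, form a strictly stationary sequence, and each has the law of $(\mathcal X,\mathcal Y,\mathcal T)$ given $\mathcal Y\ge\mathcal T$. Fix $p\in(0,1)$, write $F(\cdot|x)$ for the conditional df of $\mathcal Y$, and set
$$q(x)=\inf\{y:F(y|x)\ge p\}.$$

Estimation under truncation goes back to Lynden-Bell [9] and Woodroofe [14]. Lemdani, Ould-Saïd and Poulin [6] studied a kernel estimator $q_n$ of $q$ for independent records. Ould-Saïd, Yahia and Necir [11] treated polynomially mixing records with $d=1$. They gave an almost sure rate for $q_n-q$, uniformly on a compact set $\Omega$ on which the covariate density is positive. They then stated [11, Corollary 4.1] that, for $p=1/2$, the predictor $\widehat Y_{n+1}=q_n(X_{n+1})$ satisfies
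$$|\widehat Y_{n+1}-q(X_{n+1})|\to0\quad\text{a.s.}\tag{1}$$

Uniform convergence gives (1) along the indices for which $X_{n+1}\in\Omega$. But when the density is continuous, no such $\Omega$ has full probability, so the covariates leave $\Omega$ infinitely often. It remains to decide how far uniform consistency can be carried over to prediction.

Requirement (1) is known as dynamic forecasting. Bailey [1] and Ryabko [13] showed that it cannot be met over all stationary ergodic sequences; see Györfi, Morvai and Yakowitz [5]. Those counterexamples do not have to respect a prescribed marginal law, mixing rate or Lipschitz constant. Yakowitz *et al.* [15] proved that a Lipschitz regression function can be estimated consistently from ergodic data, which does not control the error at the moving point $X_{n+1}$. For independent real variables, Barndorff-Nielsen [2] characterized the almost sure stability of the sample maximum by an integral test. Our test has the same form in the independent case.

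We determine the best possible limit superior in (1) for every law $V$ and every regular summable mixing rate. No density or tail regularity is required of $V$. The answer can be zero, finite and positive, or infinite. We also find the exact cost of knowing neither $V$ nor the rate.

**Definition 1.1.** *The mixing coefficient $\alpha(k)$ of a sequence is the supremum of $|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|$ over all $m$, all events $A$ determined by the terms of index at most $m$, and all events $B$ determined by the terms of index at least $m+k$.*

Section 2 constructs the predictors and Section 3 states the results. Section 4 gives explicit values and returns to the corollary of [11]. All proofs are in Section 5.

## 2. Definition of the predictors

A *predictor* $\widehat Y$ is a sequence of measurable functions $\widehat Y_{n+1}$ of the first $n$ records and of $X_{n+1}$. The closed Euclidean ball is denoted by $B(x,r)$, and $C,c$ are positive constants that may change from line to line. A number $L>0$ is fixed throughout.

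The letter $b$ always denotes a power of 2. We correct for truncation with a regularized form of the Lynden-Bell estimator:
$$\Gamma_b(t)=\frac1b\sum_{i\le b}\mathbf 1_{\{T_i\le t\le Y_i\}},\qquad \widehat G_b(y)=\exp\Big\{-\frac1b\sum_{i\le b}\frac{\mathbf 1_{\{T_i>y\}}}{\Gamma_b(T_i)+b^{-1/4}}\Big\}.$$

Let $0<\delta<\rho$. Partition $\mathbb R^d$ into a grid of half-open cubes $A_j$ of diameter $\delta$, with centres $c_j$, and put $B_j=B(c_j,\rho)$. For $n\ge6$, choose $b$ with $6b<n+1\le12b$, and $j$ with $X_{n+1}\in A_j$. Consider the three blocks of indices
$$(0,b],\qquad(2b,3b],\qquad(4b,5b].$$
In each block, take the $p$-quantile of the responses $Y_i$ with $X_i\in B_j$, weighted in proportion to $1/\widehat G_b(Y_i)$. Take 0 if there are none. We define $\widehat Y^{\rho,\delta}_{n+1}$ as the median of these three numbers, and as 0 for $n<6$. Taking a median over blocks is a standard device; see Lovas and Tukora [8] for its use under mixing.

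We also need to merge a sequence of predictors $Z^{(0)},Z^{(1)},\dots$. At each time, put $M^{(0)}=Z^{(0)}$, and let $M^{(i)}$ be the point of
$$[M^{(i-1)}-2^{-i}L,\ M^{(i-1)}+2^{-i}L]$$
closest to $Z^{(i)}$. The *merged predictor* is $\lim_iM^{(i)}$.

## 3. Assumptions and main results

A *rate* is a sequence $a=(a_k)_{k\ge0}$ satisfying

**(R)** $1=a_0\ge a_1\ge\dots\ge0$, and $\sum_{i\ge k}a_i\le Cka_k$ for all $k\ge1$.

Let $\mathcal M(V,a)$ be the class of models of Section 1 with covariate law $V$ that satisfy the following conditions.

**(T)** $G$ is continuous, and $G(\mathcal Y)\ge g$ a.s. for some $g>0$.

**(Q1)** $|q(x)-q(x')|\le L|x-x'|$ for all $x,x'$.

**(Q2)** For each $\varepsilon>0$ there is $\eta>0$ such that, for all $x$,
$$F(q(x)-\varepsilon|x)\le p-\eta,\qquad F(q(x)+\varepsilon|x)\ge p+\eta .$$

**(M)** The records satisfy $\alpha(k)\le Ca_k$ for some $C$ and all large $k$.

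**Remark 3.1.** Condition (R) covers $a_k=k^{-\nu}$ with $\nu>1$, and geometric rates. It also covers the rate $\mathbf 0=(1,0,0,\dots)$, for which (M) means finite dependence. Condition (T) is the separation of lower endpoints assumed in [11]. Condition (Q2) is the analogue of condition (11) of [11] on the whole space.

The risk of a predictor is
$$\mathcal R(\widehat Y;V,a)=\sup_{\mathcal M(V,a)}\ \operatorname{ess\,sup}\ \limsup_{n\to\infty}|\widehat Y_{n+1}-q(X_{n+1})|.$$

To state the integral test, put $a^{-1}(u)=\#\{k\ge0:a_k\ge u\}$ and
$$\varphi_r(x)=V(B(x,r)),\qquad W_r(z)=\int_{B(z,r)}\frac{V(dx)}{\varphi_r(x)^2}.$$
For a function $W\ge0$, let $Q_W(u)=\inf\{\lambda\ge0:V(W>\lambda)\le u\}$. Define
$$\mathcal I(r)=\int_0^1a^{-1}(u)\,Q_{W_r}(u)\,du,\qquad D(V,a)=\inf\{r>0:\mathcal I(r)<\infty\},\tag{2}$$
with $\inf\emptyset=\infty$. We also use the simpler integral
$$\mathcal J(r)=\int\frac{a^{-1}(\varphi_r(x))}{\varphi_r(x)}\,V(dx).$$

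**Remark 3.2.** Finiteness of $\mathcal I(r)$ is the condition that Doukhan, Massart and Rio [4] introduced for the central limit theorem, applied to $W_r(\mathcal X)^{1/2}$. For the rate $\mathbf 0$, both integrals equal $\int dV/\varphi_r$. Write $V'\asymp V$ when $cV\le V'\le CV$. In that case the two functions $W_r$ are comparable, so $D(V',a)=D(V,a)$.

We begin with the lower bound. It holds for smooth models, and the predictor may know $V$, $G$ and $a$.

**Proposition 3.1.** *Let $a$ satisfy (R), let $0<r<D(V,a)$, and let $G$ be a continuous df with $G(1)>0$ and $G(2)=1$. For every predictor there is a model in $\mathcal M(V,a)$, with truncation df $G$, in which*
$$\limsup_{n\to\infty}|\widehat Y_{n+1}-q(X_{n+1})|\ge Lr\quad\text{a.s.}$$
*The model has the following further properties.*

*(i) It arises from a stationary population sequence $(\mathcal X_t,\mathcal Y_t)$, truncated by an independent iid sequence $(\mathcal T_t)$. Both the population and the records satisfy $\alpha(k)\le a_k$ for all $k\ge1$. The law of $X_1$ is $V$, and $q$ is bounded and smooth.*

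*(ii) Suppose that $d=1$ and that $V$ has a Lipschitz density of class $\mathcal C^2$. Then $(\mathcal X,\mathcal Y)$ has a bounded $\mathcal C^2$ density. The densities of $(X_i,X_j)$ and $(X_i,Y_i,X_j,Y_j)$ are bounded uniformly in $i\ne j$.*

This bound is attained.

**Theorem 3.1.** *For every law $V$ on $\mathbb R^d$ and every rate $a$ satisfying (R),*
$$\min_{\widehat Y}\mathcal R(\widehat Y;V,a)=L\,D(V,a).$$
*The minimum is achieved by a predictor that depends only on $p$, $L$ and $D(V,a)$. Moreover, some predictor satisfies (1) throughout $\mathcal M(V,a)$ if and only if $\mathcal J(r)<\infty$ for every $r>0$.*

The next result concerns the case where $D(V,a)$ is unknown.

**Theorem 3.2.** *(i) For each $\bar D<\infty$ there is a predictor, depending only on $p$, $L$ and $\bar D$, such that*
$$\mathcal R(\widehat Y;V,a)\le2L\,D(V,a)$$
*for all laws $V$ and rates $a$ with $D(V,a)\le\bar D$.*

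*(ii) If $D(V,\mathbf 0)=0$, then for every rate $a$ and every predictor,*
$$\sup_{V'\asymp V}\mathcal R(\widehat Y;V',\mathbf 0)+\sup_{V'\asymp V}\mathcal R(\widehat Y;V',a)\ge2L\,D(V,a).$$

By (i), a single predictor satisfies (1) on every class $\mathcal M(V,a)$ on which (1) can be achieved. By (ii), the constant 2 in (i) cannot be lowered for any $\bar D>0$. Indeed, Section 4 gives laws with $D(V,\mathbf 0)=0$ and $D(V,a)$ positive and arbitrarily small. For these laws, any bound of the form (i) makes the first term in (ii) vanish.

## 4. Applications to prediction

If $V$ has compact support, then $W_r$ is bounded and $D(V,a)=0$. For the logistic density $v$ we have $\varphi_r\le2re^rv$, so $\int dV/\varphi_r=\infty$ and $D(V,\mathbf 0)=\infty$. Between these cases the radius can often be computed.

**Corollary 4.1.** *Let $d=1$, and let $V$ have a positive, symmetric, log-concave density. Put $H(x)=-\log\mathbb P(|\mathcal X|>x)$, and suppose that $H(x)/(x\log x)\to\infty$. Then $D(V,\mathbf 0)=0$. For every rate with positive terms,*
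$$D(V,a)=\limsup_{k\to\infty}\Big\{H^{-1}\Big(\log\frac k{a_k}\Big)-H^{-1}\Big(\log\frac1{a_k}\Big)\Big\}.\tag{3}$$
*For $a_k=k^{-\nu}$ with $\nu>1$, we have $D(V,a)=0$ if and only if $H(x+\varepsilon)/H(x)\to\infty$ for every $\varepsilon>0$.*

In this family, consistency under polynomial mixing thus requires tails lighter than every double exponential, however large $\nu$ is. Formula (3) gives the following values for $a_k=k^{-\nu}$.

| Density proportional to | Minimax risk |
|---|---|
| $\exp(-\lvert x\rvert^\gamma)$, $\gamma>1$ | $\infty$ |
| $\exp(-\cosh\lambda x)$, $\lambda>0$ | $(L/\lambda)\log(1+1/\nu)$ |
| $\exp(-e^{x^2})$ | $0$ |

For instance, in the second line $H(x)\sim e^{\lambda x}/2$, so $H^{-1}(s)=\lambda^{-1}\log(2s)+o(1)$.

**Corollary 4.2.** *Let $p=1/2$ and $\nu>1$, and let $V$ have density proportional to $\exp(-\cosh x)$. For every predictor there is a model with $\alpha(k)\le k^{-\nu}$ in which (1) fails almost surely. The model satisfies the endpoint conditions and assumptions (M1), (M2), (D1)–(D5) and (11) of [11]. For the logistic density, the same holds with independent records.*

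Since $\nu$ is arbitrary, assumption (M3) of [11] can be met as well. Hence [11, Corollary 4.1] needs a restriction such as $X_{n+1}\in\Omega$, and no other kernel, bandwidth or estimator removes this need. The uniform convergence theorem of [11] is not contradicted.

## 5. Proofs

For $W\ge0$, we use the classical identity
$$\Phi_W(s):=\int_0^sQ_W(u)\,du=\sup\Big\{\int W\chi\,dV:\ 0\le\chi\le1,\ \int\chi\,dV\le s\Big\}.\tag{4}$$
Put $\|W\|=\sum_{k\ge0}\Phi_W(a_k)=\int_0^1a^{-1}Q_W$, so that $\mathcal I(r)=\|W_r\|$. The function $\Phi_W$ is concave. By (4), $\|\cdot\|$ is monotone and subadditive, and it does not increase under conditional expectation.

Applying (R) at $k=a^{-1}(u)$ gives, for $0<u\le1$,
$$u\,a^{-1}(u)\le\int_0^ua^{-1}=\sum_{k\ge0}\min(a_k,u)\le Cu\,a^{-1}(u).\tag{5}$$
By (4) and Fubini's theorem, $\Phi_{W_r}(s)\le\int\varphi_r^{-2}\min(s,\varphi_r)\,dV$, with equality at $s=1$. Therefore
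$$\int dV/\varphi_r\le\mathcal I(r)\le C\mathcal J(r).\tag{6}$$

In the grid of Section 2, discard the cubes of $V$-measure zero, and set
$$\pi_j=V(A_j),\qquad m_j=V(B_j),\qquad w_j=\pi_j/m_j^2,\qquad S_{\rho,\delta}=\sum_jw_j\mathbf 1_{B_j}.$$
Split the indices into finitely many *classes*, in each of which the balls $B(c_j,\rho+2\delta)$ are disjoint. In particular $\sum_jm_j<\infty$.

The first lemma discretizes the test.

**Lemma 5.1.** *(i) If $\mathcal I(r)<\infty$ and $\rho\ge r+\delta$, then $\|S_{\rho,\delta}\|<\infty$.*

*(ii) If $\|S_{\rho,\delta}\|<\infty$, then $\mathcal I(\rho+\delta)<\infty$.*

*(iii) If $\int dV/\varphi_\delta<\infty$ and $\sup_j\pi_ja^{-1}(m_j)/m_j<\infty$, then $\mathcal J(\rho+2\delta)<\infty$.*

**Proof.** Write $W_r=\sum_jW_{r,j}$, where $W_{r,j}(z)=\int_{A_j\cap B(z,r)}\varphi_r^{-2}\,dV$. Then $\int W_{r,j}\,dV=\int_{A_j}dV/\varphi_r$. In (i) and (ii), it suffices to treat the sum over one class.

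(i) For $x\in A_j$ we have $B(x,r)\subset B_j$. Hence $W_{r,j}$ vanishes outside $B_j$ and has integral at least $\pi_j/m_j$. The mean of $W_r$ over $B_j$ is therefore at least $w_j$. So $\sum w_j\mathbf 1_{B_j}$ is dominated by a conditional expectation of $W_r$.

(ii) Let $r=\rho+\delta$. Now $B(x,r)\supset B_j$ for $x\in A_j$. Hence $W_{r,j}\le w_j$, its integral is at most $w_jm_j$, and it vanishes outside $B(c_j,\rho+2\delta)$. Given $\chi$ as in (4), put
$$u_j=\min\Big(m_j,\int_{B(c_j,\rho+2\delta)}\chi\,dV\Big),\qquad\chi'=\sum_j\frac{u_j}{m_j}\mathbf 1_{B_j}.$$
Then $\chi'$ is also admissible in (4), and
$$\sum_j\int W_{r,j}\chi\,dV\le\sum_jw_ju_j=\int\Big(\sum_jw_j\mathbf 1_{B_j}\Big)\chi'\,dV.$$
This proves (ii).

(iii) The numbers $\gamma_j=\int_{B_j}dV/\varphi_\delta$ are summable, because the $B_j$ have bounded overlap. For $x\in A_j$ and $z\in B_j$ we have $B(z,\delta)\subset B(x,\rho+2\delta)$. It follows that $\varphi_{\rho+2\delta}(x)\ge\max(m_j,m_j/\gamma_j)$. Therefore
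$$\mathcal J(\rho+2\delta)\le\sum_j\gamma_j\,\pi_ja^{-1}(m_j)/m_j<\infty.\qquad∎$$

The next three lemmas give the upper bounds.

**Lemma 5.2.** *Under (R), (T) and (M), there is $c>0$ such that $\sup_i|cG(Y_i)/\widehat G_b(Y_i)-1|\to0$ a.s. as $b\to\infty$.*

**Proof.** Put $\Gamma(t)=\mathbf E\Gamma_b(t)=\mu^{-1}G(t)\mathbb P(\mathcal Y\ge t)$. Since $\sum\alpha(k)<\infty$, the empirical frequency of any half-line has variance at most $C/b$. Using a grid of $M$ quantiles, the uniform error of an empirical df therefore has mean at most $1/M+C\sqrt{M/b}$.

The function $\Gamma_b(t)$ is the frequency of $\{T_i\le t\}$ minus that of $\{Y_i<t\}$. Taking $M=\lceil b^{1/3}\rceil$ gives $\mathbf E\|\Gamma_b-\Gamma\|_\infty\le Cb^{-1/3}$. Summing over powers of 2, we get $\|\Gamma_b-\Gamma\|_\infty=o(b^{-1/4})$ a.s. So, for each $\varepsilon>0$, eventually
$$\Gamma\le\Gamma_b+b^{-1/4}\le\Gamma+\varepsilon.\tag{7}$$

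Let $y_0\le y_1\le\infty$ be the endpoints of the support of $\mathcal Y$, so that $G(y_0)\ge g$. The law of $T_1$ is $\mu^{-1}\mathbb P(\mathcal Y\ge t)\,dG(t)$. Hence, for $y_0\le y\le y_1$,
$$\mathbf E\big[\mathbf 1_{\{T_1>y\}}/\Gamma(T_1)\big]=\log\{G(y_1)/G(y)\}.$$
The corresponding empirical means converge by the ergodic theorem. The convergence is uniform, because they are monotone in $y$ and the limit is bounded and continuous.

By (7), replacing $\Gamma$ by $\Gamma_b+b^{-1/4}$ changes these means asymptotically by at most
$$\mathbf E\Big[\mathbf 1_{\{T_1>y_0\}}\Big(\frac1{\Gamma(T_1)}-\frac1{\Gamma(T_1)+\varepsilon}\Big)\Big].$$
This tends to 0 with $\varepsilon$, by dominated convergence. The lemma follows with $c=1/G(y_1)$. ∎

**Lemma 5.3.** *If $\rho-\delta>D(V,a)$, then $\mathcal R(\widehat Y^{\rho,\delta};V,a)\le L(\rho+\delta)$.*

**Proof.** By Lemma 5.1(i), $S=S_{\rho,\delta}$ satisfies $\|S\|<\infty$. Fix a model and $\varepsilon>0$, and take $\eta$ from (Q2). Set $y_j^\pm=q(c_j)\pm(L\rho+\varepsilon)$ and
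$$\zeta^\pm_{i,j}=\frac{\mu\,\mathbf 1_{B_j}(X_i)}{m_jG(Y_i)}\Big\{\pm\big(\mathbf 1_{\{Y_i\le y_j^\pm\}}-p\big)-\frac\eta2\Big\}.$$
The weight $\mu/G(Y_i)$ converts the observed law into the population law. So (Q1) and (Q2) give $\mathbf E\zeta^\pm_{i,j}\ge\eta/2$. By (T), $|\zeta^\pm_{i,j}|\le C\mathbf 1_{B_j}(X_i)/m_j$. Define
$$v_j=\sum_\pm\sum_{k\ge0}\big|\operatorname{Cov}(\zeta^\pm_{1,j},\zeta^\pm_{1+k,j})\big|.$$

We first show that
$$\sum_j\pi_jv_j<\infty.\tag{8}$$
Rio's inequality [12] states that $|\operatorname{Cov}(U,U')|\le2\int_0^{2\alpha}Q_{|U|}Q_{|U'|}$. Here $\alpha$ is the mixing coefficient between $U$ and $U'$, and $Q$ denotes the upper tail quantile function. We apply it with random signs; for Hilbert space versions, see [10].

Fix $k$, the sign $\pm$, and a finite set of indices within one class. Let $\sigma_j$ be the sign of the $j$th covariance. For $e_j\in\{-1,1\}$, put
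$$U=\sum_je_j\sqrt{\pi_j}\,\zeta^\pm_{1,j},\qquad U'=\sum_je_j\sigma_j\sqrt{\pi_j}\,\zeta^\pm_{1+k,j}.$$
Since the balls are disjoint, $U^2\le CS(X_1)$ and $U'^2\le CS(X_{1+k})$. The law of $X_1$ is at most $V/\mu$, so
$$|\operatorname{Cov}(U,U')|\le C\int_0^{2\alpha(k)}Q_S(\mu u)\,du\le C\Phi_S(\alpha(k)).$$
The average of $\operatorname{Cov}(U,U')$ over all choices of $(e_j)$ is $\sum_j\pi_j|\operatorname{Cov}(\zeta^\pm_{1,j},\zeta^\pm_{1+k,j})|$. By (M) and concavity, $\sum_k\Phi_S(\alpha(k))<\infty$. This proves (8).

Call a block *bad for $j$* if one of the two sums $\sum_i\zeta^\pm_{i,j}$ over the block is nonpositive. By Chebyshev's inequality, this has probability at most $Cv_j/b$.

Let $E_{j,b}$ be the event that at least two of the three blocks are bad for $j$, and that $X_t\in A_j$ for some $t\in(6b,12b]$. The four time intervals are separated by gaps of length $b$. Also $\alpha(b)\le C/b$, since $\alpha$ is monotone and summable. Thus
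$$\mathbf P(E_{j,b})\le C\min\Big\{b\pi_j,\ \ b\pi_j\Big(\frac{v_j}b\Big)^2+\frac1b\Big\}.$$
Use the first bound for $b\le\max(v_j,1/m_j)$, and the second for larger $b$. This gives
$$\sum_b\mathbf P(E_{j,b})\le C\big(\pi_jv_j+\pi_j/m_j+m_j\big).$$
The right side is summable in $j$, by (8) and because $\sum\pi_j/m_j=\int S\,dV\le\|S\|$. So almost surely only finitely many $E_{j,b}$ occur.

For large $n$, at least two blocks are therefore not bad for the cube $A_j$ containing $X_{n+1}$. By Lemma 5.2, the weights $1/\widehat G_b(Y_i)$ are eventually proportional to $1/G(Y_i)$ up to a relative error of $\eta/2$. In a block that is not bad, the weighted df is then below $p$ at $y_j^-$ and above $p$ at $y_j^+$. The median of the three quantiles thus lies in $[y_j^-,y_j^+]$. Finally, $|q(c_j)-q(X_{n+1})|\le L\delta$, and $\varepsilon$ is arbitrary. ∎

**Lemma 5.4.** *If $Z^{(i)}$ has risk at most $E+2^{-i}L$ for every $i\ge0$, then the merged predictor has risk at most $E$.*

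**Proof.** For every real $y$,
$$|M^{(i)}-y|\le\max\big\{|M^{(i-1)}-y|-2^{-i}L,\ |Z^{(i)}-y|\big\}.$$
This is clear if $M^{(i)}=Z^{(i)}$. Otherwise $M^{(i)}$ lies a full step from $M^{(i-1)}$ towards $Z^{(i)}$. The first bound then applies when $y$ is on the same side of $M^{(i)}$ as $Z^{(i)}$, and the second applies when it is not.

By induction, $M^{(i)}$ has risk at most $E+2^{-i}L$. The merged predictor is within $2^{-i}L$ of $M^{(i)}$, and $i$ is arbitrary. ∎

Both lower bounds use a process that delays the visits to a set by grouping them into long runs.

Let $\beta_j\ge0$, $j\ge1$, satisfy $\sum\beta_j\le1/2$, and let $\ell_j$ be positive integers. Take independent Poisson processes $\Pi_j$ on $\mathbb R$, with intensities
$$\lambda_j=\frac1{\ell_j}\log\frac{1-\sum_{i<j}\beta_i}{1-\sum_{i\le j}\beta_i}\le\frac{2\beta_j}{\ell_j}.\tag{9}$$
Say that $j$ is *active* at $t\in\mathbb Z$ if $\Pi_j$ has a point in $(t-\ell_j,t]$. Almost surely, only finitely many indices are active at each time. The *label* $\xi_t$ is the smallest active index, or 0 if there is none.

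**Lemma 5.5.** *We have $\mathbf P(\xi_t=j)=\beta_j$ for $j\ge1$. If $(\omega_t)$ is an iid sequence independent of the $\Pi_j$, then every sequence $f(\xi_t,\omega_t)$ is stationary and ergodic, and satisfies*
$$\alpha(k)\le2\sum_{j:\ell_j>k}\beta_j.$$

**Proof.** By (9), the probability that none of $1,\dots,j$ is active is $1-\sum_{i\le j}\beta_i$. This gives the law of $\xi_t$. The sequence is a stationary function of an iid sequence, so it is ergodic.

Now erase all Poisson points in $(-\infty,0]$. The terms at times $t\ge k$ become independent of the original terms at times $t\le0$. They change only if some $\Pi_j$ with $\ell_j>k$ has a point in $(k-\ell_j,0]$. That event has probability at most $\sum_{\ell_j>k}\lambda_j\ell_j$. ∎

**Proof of Proposition 3.1.** Choose $\delta$ with $r+3\delta<D(V,a)$, and put $\rho=r+2\delta$. By Lemma 5.1(ii), $\|\sum w_j\mathbf 1_{B_j}\|=\infty$ for the sum over some class. Each single term has finite norm. After deleting finitely many indices, we may assume that $\sum m_j\le1/2$ over this class. Renumber it as $1,2,\dots$.

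*Step 1: the run lengths.* Order the indices by decreasing $w_j$, breaking ties by the index. Let $s_j$ be the sum of the $m_i$ over all $i$ up to and including $j$ in this order. Put $\ell_j=a^{-1}(2s_j)$. Then $\ell_j>k$ exactly when $2s_j\le a_k$, so
$$2\sum_{j:\ell_j>k}m_j\le a_k.\tag{10}$$

The quantile function of $\sum w_j\mathbf 1_{B_j}$ equals $w_j$ on $(s_j-m_j,s_j)$, and vanishes almost everywhere outside these intervals. The mean of $a^{-1}$ over the $j$th interval is at most its mean over $(0,s_j)$. By (5) with $u=2s_j$, that mean is at most $C\ell_j$. Since the norm is infinite,
$$\sum_j\pi_j\ell_j/m_j=\infty.\tag{11}$$

*Step 2: the models.* Put $R_j=B_j\setminus A_j$ and $R_0=\mathbb R^d\setminus\bigcup_{j\ge1}R_j$, and let $\beta_j=V(R_j)$. Build the labels from $(\beta_j,\ell_j)_{j\ge1}$. Given the labels, draw the $\mathcal X_t$ independently from $V(\cdot|R_{\xi_t})$. Each $\mathcal X_t$ has law $V$.

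Let $\psi\ge0$ be obtained by mollifying $L(\rho-\delta/2-|x|)_+$ at scale $\delta/2$. It is smooth, $L$-Lipschitz and supported in $B(0,\rho)$. It is at most $L\rho$ everywhere, and at least $Lr$ on $B(0,\delta)$. For signs $e_j\in\{-1,1\}$, set
$$\theta(x)=L\rho+\sum_je_j\psi(x-c_j)\ge0.$$

Take iid variables $U_t$ with a smooth density that gives mass $p/2$ to $[1,2]$, gives the remaining mass to $[3,4]$, and is positive on $(3,4)$. Let $u_p\in(3,4)$ be its $p$-quantile. Take iid $\mathcal T_t$ with df $G$. The sequences $(\mathcal X_t)$, $(U_t)$ and $(\mathcal T_t)$ are independent. Put
$$\mathcal Y_t=U_t+\theta(\mathcal X_t)\mathbf 1_{\{U_t\ge3\}}.$$
Then $q=u_p+\theta$, and (T), (Q1) and (Q2) hold. By Lemma 5.5 and (10), the population has $\alpha(k)\le a_k$.

An item is recorded exactly when $U_t\ge\mathcal T_t$. So the recording times $1\le t_1<t_2<\dots$ have iid gaps, are independent of $(\mathcal X_t)$, and do not depend on the signs. The sequence $X_i=\mathcal X_{t_i}$ is stationary with marginal law $V$.

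Such sampling does not increase the mixing coefficients (compare [3]). Indeed, take events determined by $(X_i)_{i\le m}$ and by $(X_i)_{i\ge m+k}$. Given the recording times, their covariance is at most $a_k$ in absolute value. Their conditional probabilities depend on disjoint sets of gaps, so they are independent. Finally, the $i$th record is a function of $X_i$ and $(U_{t_i},\mathcal T_{t_i})$, and these pairs are iid and independent of $(X_i)$. This proves (i).

*Step 3: isolated covariates.* We claim that almost surely, for infinitely many $j$, the first recorded covariate in $B_j$ lies in $A_j$.

Let $\tau_j\le\infty$ be the first time $t\ge1$ at which $j$ is active. The $\tau_j$ are independent and tend to infinity. By (9),
$$\mathbf P(\tau_j>\ell_j/m_j)\ge\exp\{-\lambda_j(\ell_j/m_j+\ell_j)\}\ge e^{-3}.$$
By (11), the independent bounded variables $\min(1,\pi_j\tau_j)$ have a divergent sum of means. Hence their sum is infinite a.s.

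Call $t$ *free* if it is a recording time with $\xi_t=0$. Let $N_j$ be the number of free times before $\tau_j$. By the ergodic theorem, $N_j\ge c\tau_j$ for all large $j$.

Condition on the Poisson processes and on $(U_t,\mathcal T_t)$. The covariates at free times are then iid, and each falls in $A_j$ with a probability $\pi_j'\ge\pi_j$. Let $E_j$ be the event that one of the first $N_j$ of them does so. Its probability is at least $1-e^{-\pi_jN_j}$, so these probabilities have an infinite sum.

The $E_j$ are pairwise nonpositively correlated, because $1-\pi_i'-\pi_j'\le(1-\pi_i')(1-\pi_j')$. By Chebyshev's inequality, infinitely many of them occur a.s. No covariate falls in $R_j$ at a time in $[1,\tau_j)$, so the claim follows.

*Step 4: the signs.* We use a first-visit argument in the manner of Ryabko [13]; see also [5]. Make the $e_j$ independent and uniform, and condition on all the other variables. Reveal the signs in the order in which the records first enter the balls $B_j$.

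For $j$ as in Step 3, the prediction at the first entrance into $B_j$ depends only on signs already revealed. The two possible values of $q$ at that covariate differ by at least $2Lr$. So the error is at least $Lr$ with conditional probability at least $1/2$. By the conditional Borel–Cantelli lemma, this happens infinitely often a.s. Fubini's theorem provides a deterministic sequence of signs with the same property.

*Step 5: the densities.* Let $v$ be the density in (ii). It is bounded, being Lipschitz. The assertion about $(\mathcal X,\mathcal Y)$ is immediate from the construction.

For $s\ne t$, the density of $(\mathcal X_s,\mathcal X_t)$ on $R_i\times R_j$ is
$$v(x)v(x')\frac{\mathbf P(\xi_s=i,\xi_t=j)}{\beta_i\beta_j}\le\frac{v(x)}{\sqrt{\beta_i}}\,\frac{v(x')}{\sqrt{\beta_j}}.$$
We have $\beta_0\ge1/2$. For $i\ge1$, every $x\in R_i$ lies in a subinterval of $R_i$ of length at least $\rho-\delta$. Since $v$ is Lipschitz and bounded, $\beta_i\ge cv(x)^2$. These densities are therefore uniformly bounded.

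The law of $(X_i,X_j)$ is a mixture of such laws. Given the covariates, the recorded responses are independent and have uniformly bounded densities. This proves (ii). ∎

**Proof of Theorem 3.1.** Write $D=D(V,a)$. Proposition 3.1 shows that every risk is at least $LD$. If $D<\infty$, take $Z^{(i)}=\widehat Y^{\rho,\delta}$ with $\delta=2^{-i}/3$ and $\rho=D+2\delta$. By Lemma 5.3, its risk is at most $LD+2^{-i}L$. By Lemma 5.4, the merged predictor has risk at most $LD$.

If every $\mathcal J(r)$ is finite, then $D=0$ by (6). Conversely, suppose that $D=0$. Take any $\delta>0$ and $\rho=2\delta$. Then $\int dV/\varphi_\delta<\infty$, by (6) and the monotonicity of $\varphi_r$ in $r$. By (5) and Lemma 5.1(i),
$$\pi_ja^{-1}(m_j)/m_j\le\|w_j\mathbf 1_{B_j}\|\le\|S_{\rho,\delta}\|<\infty.$$
Lemma 5.1(iii) now gives $\mathcal J(4\delta)<\infty$. ∎

**Proof of Theorem 3.2.** (i) We intersect intervals, following Lepskii [7]. Fix $i\ge0$, and put $\delta=2^{-i}/8$ and $K=\lfloor\bar D/\delta\rfloor+2$. For $2\le k\le K$, let $I_k$ be the closed interval with centre $\widehat Y^{k\delta,\delta}_{n+1}$ and radius $L(k+2)\delta$. Take the smallest $k$ for which $I_k\cap\dots\cap I_K$ is nonempty, and let $Z^{(i)}_{n+1}$ be the midpoint of that intersection.

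Suppose that $D=D(V,a)\le\bar D$, and put $k_0=\lfloor D/\delta\rfloor+2$. By Lemma 5.3, eventually all of $I_{k_0},\dots,I_K$ contain $q(X_{n+1})$. Then $Z^{(i)}_{n+1}\in I_{k_0}$, and its error is at most
$$2L(k_0+2)\delta\le2LD+2^{-i}L.$$
Lemma 5.4 completes the proof, since merging does not use $D$.

(ii) Let $E$ be the first supremum. We may assume that $E<\infty$ and $D(V,a)>0$. Choose $r,\delta>0$ with $r+4\delta<D(V,a)$, and put $\rho=r+2\delta$.

By (6), $\mathcal J(\rho+2\delta)=\infty$. Also $\int dV/\varphi_\delta<\infty$, because $D(V,\mathbf 0)=0$. By Lemma 5.1(iii), we can select and renumber indices from one class so that, with $\ell_j=a^{-1}(m_j)$,
$$m_1\le1/4,\qquad m_{j+1}\le m_j/2,\qquad\pi_j\ell_j/m_j\to\infty.\tag{12}$$

Let $\psi$ be as in the proof of Proposition 3.1. Put $\theta(x)=\sum_j\psi(x-c_j)$ and $y_*=1+L\rho$. Let $V_0$ be the probability measure proportional to $(p/4)V$ on $\bigcup B_j$ and to $V$ elsewhere. Its normalizing factor lies in $[1,2]$.

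For a set $K$ of indices, build labels with run lengths $\ell_j$ and with $\beta_j=m_j\mathbf 1_{\{j\in K\}}$. Define a model $P_K$ by drawing independently, given the labels:

- if $\xi_t=0$, then $X_t\sim V_0$ and $Y_t=y_*-\theta(X_t)$;
- if $\xi_t=j\ge1$, then $X_t\sim V(\cdot|B_j)$ and $Y_t=y_*+\theta(X_t)$.

The $T_t$ are independent of everything else and uniform on $[0,1]$, so all items are recorded.

The covariate law $V_K$ satisfies $V_K\asymp V$. Given $X_t=x\in B_j$ with $j\in K$, the label 0 has probability at most $p/2$. Hence $q=y_*+\theta$ on $\bigcup_{j\in K}B_j$, and $q=y_*-\theta$ elsewhere. Conditions (T), (Q1) and (Q2) hold.

By Lemma 5.5 and (12), $\alpha(k)\le2\sum_{m_j\le a_k}m_j\le4a_k$. So $P_K\in\mathcal M(V_K,a)$. When $K$ is finite, $P_K\in\mathcal M(V_K,\mathbf 0)$.

We now choose indices $j_1<j_2<\dots$ and times $t_1<t_2<\dots$ inductively. Write $K_i=\{j_1,\dots,j_i\}$, with $K_0=\emptyset$. Under $P_{K_{i-1}}$, there is $n_i\ge i$ such that, with probability at least $1-2^{-i}$, all errors from time $n_i$ onwards are at most $E+1/i$.

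In that model the label 0 has limiting frequency at least $1/2$, and $V_0(A_j)\ge p\pi_j/4$. So there is $C_i$ such that, for all large $j$, the cube $A_j$ is visited during $[n_i,\lceil C_i/\pi_j\rceil]$ with probability at least $1-2^{-i}$. By (12), we can take $j_i$ so large that this holds, that $t_i=\lceil C_i/\pi_{j_i}\rceil$ exceeds the earlier times, and that
$$2m_{j_i}(1+t_i/\ell_{j_i})\le2^{-i}.\tag{13}$$

Let $K=\{j_1,j_2,\dots\}$. The intensity (9) of $j_i$ depends only on $K_i$. All the models $P_{K_i}$ and $P_K$ can therefore be built from the same Poisson processes and the same draws. The samples of $P_{K_{i-1}}$ and $P_K$ then agree up to time $t_i$, unless some $j_l$ with $l\ge i$ is active during $[1,t_i]$. By (9) and (13), this has probability at most $\sum_{l\ge i}2^{-l}$.

Thus under $P_K$, with probability at least $1-2^{2-i}$, there is a time $t\ge i$ at which $X_t\in A_{j_i}$ and
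$$\widehat Y_t\le y_*-\theta(X_t)+E+1/i.$$
At that time $q(X_t)=y_*+\theta(X_t)$ and $\theta(X_t)\ge Lr$. By the Borel–Cantelli lemma, the limit superior of the error is at least $2Lr-E$ a.s. Let $r$ increase to $D(V,a)$. ∎

**Proof of Corollary 4.1.** By log-concavity, $H$ is a convex increasing bijection of $[0,\infty)$. Put $x_k=H^{-1}(\log(1/a_k))$, and let $\Delta$ be the right side of (3).

Take $\chi=\mathbf 1_{[x_k,\infty)}$ in (4). It is admissible for each of $a_0,\dots,a_k$, so
$$\mathcal I(r)\ge k\int_{x_k+r}^\infty\frac{dV}{\varphi_r}\ge k\,e^{H(x_k)-H(x_k+r)}.$$
If $r<r'<\Delta$, then $H(x_k+r')-H(x_k)<\log k$ for infinitely many $k$. By convexity, $\mathcal I(r)\ge k^{1-r/r'}$ for these $k$. Hence $D(V,a)\ge\Delta$.

For the converse, take $r_1>\Delta$ and $\varepsilon>0$, and put $r=r_1+2\varepsilon$. For large $x$, put $u=x-r+\varepsilon$. Since $H'\to\infty$, we have $\varphi_r(x)\ge e^{-H(u)}$. Any $k$ with $a_k\ge\varphi_r(x)$ therefore has $x_k\le u$. If $k$ also exceeds a fixed constant, convexity gives
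$$\log k\le H(x_k+r_1)-H(x_k)\le H(u+r_1)-H(u).$$
It follows that
$$a^{-1}(\varphi_r(x))/\varphi_r(x)\le Ce^{H(u+r_1)}=Ce^{H(x-\varepsilon)}.$$
Cut the half-line at the multiples of $\varepsilon/2$ and use symmetry. This yields
$$\mathcal J(r)\le C+C\sum_{i\ge2}\exp\{H((i-1)\varepsilon/2)-H(i\varepsilon/2)\}.$$
The series converges, because $H'(x)/\log x\ge H(x)/(x\log x)\to\infty$. By (6), $D(V,a)\le\Delta$. The same estimate with $r_1=0$ shows that $\int dV/\varphi_{2\varepsilon}<\infty$, so $D(V,\mathbf 0)=0$.

For $a_k=k^{-\nu}$, the concavity of $H^{-1}$ allows (3) to be written as
$$D(V,a)=\limsup_{s\to\infty}\{H^{-1}((1+1/\nu)s)-H^{-1}(s)\}.$$
By iteration, this vanishes exactly when $H^{-1}(Cs)-H^{-1}(s)\to0$ for every $C>1$. That is equivalent to the stated condition on $H$. ∎

**Proof of Corollary 4.2.** Apply Proposition 3.1, with $a_k=k^{-\nu}$ for the first density and with $a=\mathbf 0$ for the logistic density. In both cases $D(V,a)>0$. Properties (i) and (ii) give (M1) and (D1)–(D5) of [11], and (Q2) implies its condition (11).

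If $G$ is uniform on $[0,1]$, then the endpoint conditions hold, and (M2) holds for the records themselves. One may also take $G$ uniform on $[0,2]$. A positive fraction of the population is then truncated, and (M2) holds for the population sequence. ∎
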